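# Tight Regret Exponents for Online Configuration Selection and Admission Control with Limited Switches, under Curvature and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-layer model of Shen et al. (2026), a decision maker selects one of $K$ configurations, observes a request, and admits or rejects it under $d$ budgets. Their algorithm has $\tilde O(\sqrt{KT})$ regret and may change configuration in every period. We ask what is achievable with at most $s$ switches, for fixed $K$ and $d$.

We consider instances with two properties. The surplus functions are smooth and strongly convex (**curvature**). The positive optimal prices are bounded away from zero, and the configurations have uniformly affinely independent consumption of the priced resources (**separation**, which forces $K\le d+1$). We give an algorithm for these instances and a family of them with a matching lower bound. Up to logarithmic factors, the optimal regret is $T^{1/(3-2^{1-q})}$, where $q$ is an explicit function of $s$ and $K$.

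Regret is linear below $2K-2$ switches and $\tilde\Theta(\sqrt T)$ at $2K-2$. The exponent then falls through $2/5,4/11,\dots$ to $1/3$. Four switches reach this limit when $K=2$, whereas $K\ge3$ needs about $(K-2)\log_2\log T$. Without separation, no fixed number of switches gives $\tilde O(\sqrt T)$ when $d\ge K-1$.

## 1 Introduction

The two decisions in the framework of Shen et al. (2026) have very different operating costs. Changing an admission threshold is nearly free. Changing the quantization or parallelism of a serving system can mean draining and reloading it. Yet their switching-aware oracle earns its value by mixing configurations, and their algorithm SP-UCB–OLP redraws the configuration in every period.

This suggests asking how far the cheap layer can stand in for the expensive one. For bandits with knapsacks (BwK), which have no admission layer, the worst-case regret under any fixed switching budget is polynomially larger than $\sqrt T$ (Simchi-Levi, Xu and Zhao, 2019). In the two-layer model, a wrong mixture can be compensated by moving the admission price. Under curvature, a mixture error of size $\delta$ among the active configurations then costs order $\delta^2$ per period. We determine what this is worth for every switching budget.

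**Main Contributions.**

1. **A lower bound for every switching budget.** For all $K\ge2$ and $d\ge K-1$, we construct curved, separated instances on which fewer than $S_{q+1}$ switches force regret of order $T^{1/(3-2^{1-q})}/(q+1)^2$ (Theorem 1). The thresholds $S_q$ are given in (4).

2. **A matching algorithm.** On every curved, separated instance, $S_q$ switches suffice for regret $O(T^{1/(3-2^{1-q})}\log T)$ (Theorem 3). The algorithm knows the constants in the assumptions. It needs no lower bound on the optimal weights or on the gaps between configurations.

3. **Curvature alone is not enough.** If separation is dropped and $d\ge K-1$, the BwK exponents return as lower bounds (Theorem 2).

The table lists the resulting exponents of $T$.

| Switches $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $K=2$, separated (tight) | 1 | 1/2 | 2/5 | 1/3 | 1/3 | 1/3 | 1/3 |
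| $K=2$, not separated (lower bound) | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |
| $K=3$, separated (tight) | 1 | 1 | 1 | 1/2 | 1/2 | 2/5 | 4/11 |
| $K=3$, not separated (lower bound) | 1 | 1 | 1 | 2/3 | 2/3 | 4/7 | 4/7 |

## 2 Related Work

**Bandits with limited switches.** Elimination on a doubly exponential grid comes from work on switching costs and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Simchi-Levi and Xu (2019) found the exponents for a hard switching budget by tracking cover times, and our lower bound adapts that idea.

The closest work is Simchi-Levi, Xu and Zhao (2019), who add resource constraints. When $d\ge K-1$, their rate is $\tilde\Theta(T^{1/(2-2^{-m})})$ with $m=\lfloor s/(K-1)\rfloor-1$. Faster rates with few changes are known in pricing models where one price is informative about the whole demand curve (Cheung et al., 2017; Chen et al., 2020). Here a configuration reveals nothing about the others.

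**Online linear programming (OLP).** For $K=1$, curvature and non-degeneracy conditions give logarithmic regret, up to $\log\log T$ factors (Li and Ye, 2022; Bray, 2025). Gao et al. (2025) obtain $O(T^{1/3})$ by starting a small-step subgradient method near the optimal price. Our last phase uses their method with a separate consumption target for each configuration.

**Curved objectives of the arm proportions.** Berthet and Perchet (2017) prove fast rates when the optimal proportions are interior to the simplex, or lie at a vertex with positive gaps. They do not limit switches. Our hard instances lie between their two cases, with weights that are positive but small.

**Our positioning.** To our knowledge, switching budgets have not been studied in the two-layer model. Its trade-off differs from that of BwK in three ways. The exponents are different, a late learning round costs $K-2$ switches instead of $K-1$, and for $K=2$ finitely many switches attain the unconstrained exponent.

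## 3 Model

**Two-layer decision model.** There are $T$ periods, configurations $\Theta=\{1,\dots,K\}$ with $K\ge2$, and a budget $B=Tb$ with $b\in(0,1]^d$. In period $t$ the policy selects $\theta_t$, observes $(r_t,a_t)\sim\mathcal D_{\theta_t}$, and chooses $x_t\in\{0,1\}$. It must keep $\sum_t a_tx_t\le B$, and it earns $R_T=\sum_t r_tx_t$. Policies may randomize. They know $T$ and $b$ but not the distributions.

A **switch** is a period $t\ge2$ with $\theta_t\ne\theta_{t-1}$. Let $\Pi_s$ be the set of policies that make at most $s$ switches almost surely. The admission rule may change freely. We write $N_\theta(t)$ for the number of selections of $\theta$ up to time $t$, and $|\cdot|$ for the Euclidean norm.

**Switching-aware oracle.** For a price $p\ge0$ and a mixture $w$ in the simplex $\Delta_K$, define

$$g_\theta(p)=\mathbb E_\theta(r-\langle p,a\rangle)_+,\qquad h_\theta(p)=\mathbb E_\theta[a\,\mathbf 1\{r>\langle p,a\rangle\}],$$

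$$L(w,p)=\langle p,b\rangle+\sum_\theta w_\theta g_\theta(p),\qquad H(w,p)=\sum_\theta w_\theta h_\theta(p).$$

The oracle value is $V=\max_w\min_{p\ge0}L(w,p)$, and the regret is $\mathrm{Reg}=TV-\mathbb ER_T$.

We use the following facts, which Shen et al. (2026, Section 4 and Appendix C) prove under Assumption 1 below. First, $\nabla g_\theta=-h_\theta$. Second, at a saddle point $(w^*,p^*)$, define the **gaps** $\Delta_\theta=\max_{\theta'}g_{\theta'}(p^*)-g_\theta(p^*)$ and the slack $\sigma=b-H(w^*,p^*)$. Then

$$w^*_\theta\Delta_\theta=0,\qquad \sigma\ge0,\qquad\langle\sigma,p^*\rangle=0,\qquad V=\langle p^*,b\rangle+\max_\theta g_\theta(p^*).\tag{1}$$

Third, every policy satisfies, on every sample path and for all $p\ge0$,

$$R_T\le\langle p,B\rangle+\sum_t(r_t-\langle p,a_t\rangle)_+.\tag{2}$$

### 3.1 Assumptions

**Assumption 1 (Basic model).** Requests are drawn independently from the selected distribution. They satisfy $r\in[0,1]$ and $a\in[0,1]^d$, and the law of $r$ given $a$ is continuous.

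**Assumption 2 (Curvature).** On $[0,P]^d$, every $g_\theta$ is $\lambda$-strongly convex and has a $\Lambda$-Lipschitz gradient.

**Assumption 3 (Separation).** There is a saddle point with $p_i^*\in\{0\}\cup[\gamma,P-2\gamma]$ for all $i$, where $0<3\gamma\le P$. With $J=\{i:p^*_i>0\}$,

$$\Big|\sum_\theta z_\theta\,h_\theta(p^*)_J\Big|\ge\gamma|z|\qquad\text{whenever }\sum_\theta z_\theta=0.\tag{3}$$

Assumption 1 is the setting of Shen et al., normalized. Assumption 2 holds, for example, if $\mathbb E_\theta[aa^\top]\succ0$ and the density of $r$ given $a$ is bounded above, and bounded away from zero on $[0,P\|a\|_1]$. Assumption 3 says that different mixtures load the priced resources differently. It allows slack resources, arbitrarily small weights and gaps, and configurations with $w^*_\theta=\Delta_\theta=0$.

Let $\mathcal C$ be the class of instances satisfying Assumptions 1–3 with given $(P,\lambda,\Lambda,\gamma)$. Unless stated otherwise, the positive constants $c,C,C_0,C_1,T_0$ depend only on these parameters and on $K,d$.

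### 3.2 Switching thresholds

For $q\ge0$ let $\rho_q=1/(3-2^{1-q})$, so that $\rho_0=1$, $\rho_1=1/2$, $\rho_2=2/5$ and $\rho_q\downarrow1/3$. Define

$$S_1=2(K-1),\qquad S_q=3(K-1)+(q-2)(K-2)\quad(q\ge2),\tag{4}$$

with one exception: $S_q=4$ when $K=2$ and $q\ge3$.

## 4 Lower Bounds

### 4.1 A family with a quadratic oracle

**Example 1.** Let $d\ge K-1$. Choose $v_1,\dots,v_K\in\mathbb R^d$ with $\langle v_\theta,v_{\theta'}\rangle=\mathbf 1\{\theta=\theta'\}-1/K$, the vertices of a regular simplex. Fix $0<\zeta\le1/(16d)$ and set

$$b=\tfrac1{2d}\mathbf 1,\qquad p^\circ=\tfrac12\mathbf 1,\qquad \bar a_\theta=b+\zeta v_\theta,\qquad\kappa=\tfrac12d\zeta^2.$$

Thus $\kappa$ ranges over $(0,\kappa_0]$, where $\kappa_0=1/(512d)$. The unknown parameter is $\mu\in[0,1/64]^K$. Under configuration $\theta$, a request is of each of the following kinds with probability $1/2$.

- *Ordinary:* $a=e_i$ for a uniformly random resource $i$, and $r$ is uniform on $[0,1]$.
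- *Premium:* $a=\bar a_\theta$ and $r=\langle p^\circ,\bar a_\theta\rangle+Y$, where $Y$ has density $4\big(1+32\mu_\theta\operatorname{sign}(y-\tfrac38)\big)$ on $[\tfrac14,\tfrac12]$.

Call this family $\mathcal F_\kappa$. Appendix A.1 shows that

$$\min_{p\ge0}L(w,p)=\tfrac12+\langle\mu,w\rangle-\tfrac\kappa2\big(|w|^2-\tfrac1K\big).\tag{5}$$

The quadratic term is the cost of repricing. It also makes the configurations compete, because improving one of them moves the prices against the others.

### 4.2 Statements

**Theorem 1 (Lower bound).** *Let $d\ge K-1$, $P=3/4$, $\lambda\le1/(2d)\le\Lambda$ and $\gamma\le1/(32d)$. Then $\mathcal F_{\kappa_0}\subseteq\mathcal C$, and the following hold for $T\ge T_0$.*

1. *Every policy has regret at least $cT^{1/3}$ on some instance of $\mathcal F_{\kappa_0}$.*
2. *If $q\ge0$ and $s<S_{q+1}$, every policy in $\Pi_s$ has regret at least $cT^{\rho_q}/(q+1)^2$ on some instance of $\mathcal F_{\kappa_0}$.*

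*Proof sketch.* Suppose the regret is at most $M$ throughout the family. Take an instance in which one configuration, the **anchor**, has weight near one and the others have weight $\delta\approx\sqrt{M/T}$.

While some configuration has only $n$ samples, it might be better by $n^{-1/2}$. That would give every other non-anchor a gap of the same order, so none of them may be used more than about $M\sqrt n$ times. Each step $n\mapsto M\sqrt n$ of the smallest count therefore costs $K-2$ switches. Moreover, the other configurations cannot be brought to their final counts until the smallest count is about $\delta^{-2}\approx T/M$. With $q$ steps this requires $M^{2-2^{1-q}}\gtrsim T/M$. The full proof is in Appendix A. ∎

**Theorem 2 (Separation cannot be dropped).** *Let $d\ge K-1$, fix $m\ge0$, and let $s<(m+2)(K-1)$. For large $T$ there is $\kappa\in(0,\kappa_0]$ such that every policy in $\Pi_s$ has regret at least $c_mT^{1/(2-2^{-m})}$ on some instance of $\mathcal F_\kappa$. Here $c_m>0$ depends only on $K,d,m$.*

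These instances satisfy Assumptions 1 and 2 with fixed constants, and their optimal prices lie in $[7/16,9/16]^d$. Only the constant in (3) degenerates.

## 5 Algorithm: Anchored Elimination

The algorithm learns in $q$ rounds and then runs the estimated mixture in blocks. After the first round it identifies a configuration with large optimal weight. This anchor has zero gap, so all the samples it will need can be collected in one visit. Later rounds skip it.

### 5.1 Confidence radii and empirical saddle points

Let $Q=[0,P-\gamma]^d$. Let $\hat g_\theta$ and $\hat h_\theta$ be the sample versions of $g_\theta$ and $h_\theta$, computed from all observed requests, admitted or not. Put

$$M=T^{\rho_q},\qquad n_j=\big\lceil M^{2-2^{1-j}}\big\rceil,\qquad\varepsilon_j=C_0\sqrt{\log T/n_j}\qquad(1\le j\le q).$$

Then $n_1=\lceil M\rceil$, $n_q=\lceil T/M\rceil$, $n_j\le2M\sqrt{n_{j-1}}$ for $j\ge2$, and $M^3\ge T$.

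After round $j$, with surviving set $\Theta_j$, the algorithm computes a saddle point $(\hat w_j,\hat p_j)$ of $\langle p,b\rangle+\sum_\theta w_\theta\hat g_\theta(p)$ over mixtures on $\Theta_j$ and $p\in Q$. It then sets

$$\hat\Delta_\theta=\max_{\theta'\in\Theta_j}\hat g_{\theta'}(\hat p_j)-\hat g_\theta(\hat p_j),\qquad\Theta_{j+1}=\{\theta\in\Theta_j:\hat\Delta_\theta\le C_1\varepsilon_j\}.\tag{6}$$

The constants $C_0$ and $C_1$ are fixed in Appendix B.1.

### 5.2 Algorithm details

In every period the algorithm holds a price $p_t\in Q$ and sets $y_t=\mathbf 1\{r_t>\langle p_t,a_t\rangle\}$. It admits the request if $y_t=1$ and the request fits in the remaining budget. Write $A_t=\sum_{u\le t}a_uy_u$. In each round, and in the commitment phase, a configuration gets at most one block of consecutive periods. The current configuration goes first if its block is nonempty.

**Algorithm 1.**

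1. **Round 1.** Let $\Theta_1=\Theta$. Select each configuration $n_1$ times at price $0$. Compute (6), and choose the anchor $k\in\arg\max_\theta\hat w_{1,\theta}$.
2. **Round 2 (if $q\ge2$).** At price $\hat p_1$, bring the anchor's count to $n_q$ and the other counts in $\Theta_2$ to $n_2$. Use the order: current configuration, anchor, the rest. Compute (6).
3. **Rounds $j=3,\dots,q$.** At price $\hat p_{j-1}$, bring the counts in $\Theta_j\setminus\{k\}$ to $n_j$. Compute (6).
4. **Commitment.** Let $t_0$ be the elapsed time, $T'=T-t_0$ and $(\hat w,\hat p)=(\hat w_q,\hat p_q)$. Round each $T'\hat w_\theta$ up or down to an integer $\ell_\theta$ so that $\sum_\theta\ell_\theta=T'$. For $\theta\in\Theta_q$, fix the consumption target
$$\beta_\theta=\hat h_\theta(\hat p)+\frac1{T'}\Big(B-A_{t_0}-\sum_{\theta'}\ell_{\theta'}\hat h_{\theta'}(\hat p)\Big).$$
Run each $\theta$ for $\ell_\theta$ periods. Start from the price $\hat p$ and update
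$$p_{t+1}=\operatorname{Proj}_Q\big(p_t+\eta(a_ty_t-\beta_{\theta_t})\big),\qquad\eta=M/T.$$

### 5.3 Theoretical results

**Theorem 3 (Upper bound).** *Let $T\ge T_0$ and $1\le q\le\lceil\log_2\log_2T\rceil$. Algorithm 1 makes at most $S_q$ switches, and on every instance of $\mathcal C$ its regret is at most $CT^{\rho_q}\log T$.*

**Corollary 4 (Minimax regret).** *Take $\mathcal C$ as in Theorem 1, and let $\mathrm{Reg}^*_s=\inf_{\pi\in\Pi_s}\sup_{\mathcal C}\mathrm{Reg}$.*

1. *If $s<2K-2$, then $\mathrm{Reg}_s^*=\Theta(T)$.*
2. *For fixed $q\ge1$ and $S_q\le s<S_{q+1}$, we have $\mathrm{Reg}^*_s=\tilde\Theta(T^{\rho_q})$.*
3. *With unlimited switches the minimax regret is $\tilde\Theta(T^{1/3})$. The number of switches needed to attain it, up to polylogarithmic factors, is exactly $4$ if $K=2$, and is $(1+o(1))(K-2)\log_2\log T$ if $K\ge3$.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 3 and the trivial bound $\mathrm{Reg}\le T$.

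For part 3, note that $2^{1-q}/9\le\rho_q-1/3\le2^{-q}/3$ for $q\ge1$. The choice $q=\lceil\log_2\log_2T\rceil$ therefore gives $T^{\rho_q}=O(T^{1/3})$ with $S_q$ switches. For $K=2$, three switches force regret $\Omega(T^{2/5})$.

For $K\ge3$, suppose $S_q\le s<S_{q+1}$ with $q\le\log_2\log_2T$, and suppose the regret is $T^{1/3}(\log T)^{O(1)}$. Theorem 1 gives $2^{-q}\log T=O(\log\log T)$. Hence $q\ge(1-o(1))\log_2\log T$. ∎

**Remark.** By part 3, the best online policy that knows the distributions earns at least $TV-\tilde O(T^{1/3})$. For fixed $q$, the bound in Theorem 1(2) therefore also holds against that policy. It is not caused by looseness of the fluid oracle.

## 6 Conclusion

On curved, separated instances, the $\tilde O(\sqrt T)$ rate of SP-UCB–OLP can be obtained with $2K-2$ switches, and no smaller number gives sublinear regret. Further switches lower the exponent at the thresholds $S_q$, and no policy goes below $1/3$. The admission price absorbs errors in the mixture, and separation turns this into a lower cost of learning.

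**Limitations and future work.** The bounds differ by logarithmic factors, and we do not optimize the dependence on $K$, $d$ or the class constants. Assumption 2 requires every configuration to use every resource, so it excludes the exactly orthogonal example of Shen et al. We prove no upper bound matching Theorem 2, and we do not treat $K>d+1$.

---

**Roadmap.** Appendix A proves Theorems 1 and 2. Appendix B proves Theorem 3.

## A Lower Bound Proofs

### A.1 The oracle of Example 1

We have $\bar a_\theta\ge0$ and $\|\bar a_\theta\|_1\le9/16$, so Assumption 1 holds. Also $\mathbb EY=3/8+2\mu_\theta$.

For $p=p^\circ+z\in[0,3/4]^d$, a premium request has surplus $Y-\langle z,\bar a_\theta\rangle>0$. Hence

$$g_\theta(p)=\frac1{4d}\sum_i(1-p_i)^2+\frac3{16}+\mu_\theta-\frac12\langle z,\bar a_\theta\rangle.$$

Writing $v(w)=\sum_\theta w_\theta v_\theta$, we obtain

$$L(w,p)=\tfrac12+\langle\mu,w\rangle+\frac{|z|^2}{4d}-\frac\zeta2\langle v(w),z\rangle,\qquad h_\theta(p)=b-\frac z{2d}+\frac\zeta2v_\theta.\tag{7}$$

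The minimizer is $z=d\zeta v(w)$, which has norm at most $1/16$. It is interior to the box, so by convexity it is a global minimizer. Since $|v(w)|^2=|w|^2-1/K$, this proves (5).

Let $w^*$ maximize (5), and let $p^*=p^\circ+d\zeta v(w^*)$. There is a level $\nu$ such that

$$w^*_\theta=(\mu_\theta-\nu)_+/\kappa,\qquad\Delta_\theta=(\nu-\mu_\theta)_+.\tag{8}$$

The first formula is the optimality condition for (5). For the second, use $\langle v_\theta,v(w)\rangle=w_\theta-1/K$. Up to a term independent of $\theta$, this gives $g_\theta(p^*)=\mu_\theta-\kappa w^*_\theta=\min(\mu_\theta,\nu)$. In particular, $(w^*,p^*)$ is a saddle point.

By (7), Assumption 2 holds with $P=3/4$ and $\lambda=\Lambda=1/(2d)$, and Assumption 3 holds with $\gamma=\zeta/2$. Therefore $\mathcal F_{\kappa_0}\subseteq\mathcal C$ under the conditions of Theorem 1.

### A.2 Consequences of small regret

**Lemma 5.** *Suppose a policy has regret at most $M$ on an instance of $\mathcal F_\kappa$, where $M\ge1$. For all $\theta$, $n>0$ and $u\in(0,1]$,*

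$$\text{(a)}\ \ \Delta_\theta\,\mathbb P(N_\theta(T)\ge n)\le\frac Mn,\qquad\text{(b)}\ \ \mathbb P\big(|N_\theta(T)-Tw^*_\theta|\ge uT\big)\le\frac{24dM}{\kappa u^2T}.$$

*Proof.* Taking expectations in (2) at $p^*$ gives $\mathrm{Reg}\ge\sum_\theta\Delta_\theta\mathbb EN_\theta(T)$. Markov's inequality gives (a).

For (b), let $\bar w_\theta=N_\theta(T)/T$ and $Z(p)=\sum_t[(r_t-\langle p,a_t\rangle)_+-g_{\theta_t}(p)]$. Then (2) reads $R_T\le TL(\bar w,p)+Z(p)$.

Let $E=\{\bar w_\theta-w^*_\theta\ge u\}$ and $p'=p^*+d\zeta uv_\theta\in[3/8,5/8]^d$. By (7), on $E$,

$$L(\bar w,p')=L(\bar w,p^*)-\kappa u(\bar w_\theta-w^*_\theta)+\tfrac12\kappa u^2|v_\theta|^2\le V-\tfrac12\kappa u^2.$$

Using $p'$ on $E$ and $p^*$ elsewhere yields

$$R_T\le TV-\tfrac12\kappa u^2T\mathbf 1_E+Z(p^*)+\big(Z(p')-Z(p^*)\big)\mathbf 1_E.$$

Both $Z(p^*)$ and $Z(p')$ are sums of martingale differences. Since $|a_t|\le1$,

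$$\mathbb E\big(Z(p')-Z(p^*)\big)^2\le T|p'-p^*|^2\le2d\kappa u^2T.$$

Put $X=\kappa u^2T\,\mathbb P(E)$. Cauchy–Schwarz gives $M\ge X/2-\sqrt{2dX}\ge X/4-2d$, so $X\le12dM$. The lower tail is handled in the same way with $p'=p^*-d\zeta uv_\theta$. ∎

### A.3 Base instances and their perturbations

Fix an anchor $k$ and $\delta\in(0,1/K]$. Let $w^\circ_\theta=\delta$ for $\theta\ne k$, and let $w^\circ_k=1-(K-1)\delta\ge\delta$. The **base instance** is $\mu=\kappa w^\circ$. By (8), its optimal mixture is $w^\circ$.

For an integer $n\ge0$, put $\omega(n)=1/(128\sqrt{n\vee1})$. The **$(\theta,n)$-perturbation** raises $\mu_\theta$ by $\omega(n)$. It belongs to $\mathcal F_\kappa$, because $\kappa+1/128\le1/64$.

We realize the requests of each configuration as an i.i.d. sequence, revealed one element per selection. The policy's randomness is an independent seed.

**Lemma 6.** *Let $\mathbb P$ and $\mathbb P'$ be the laws under the base instance and its $(\theta,n)$-perturbation. Suppose $\omega=\omega(n)\ge4K\kappa\delta$.*

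1. *If an event $E$ depends on the sequence of $\theta$ only through its first $n$ elements, then $\mathbb P(E)^2\le2\mathbb P'(E)$.*
2. *In the perturbation, every $\theta'\ne\theta$ has optimal weight at most $w^\circ_{\theta'}-\delta$.*
3. *In the perturbation, $\theta'\ne\theta$ has gap at least $\omega/4$, provided $\theta'\ne k$ or $\omega\ge4\kappa$.*

*Proof.* The two densities of $Y$ are at least $2$ and differ by $128\omega$ on an interval of length $1/4$. A request is premium with probability $1/2$, so its $\chi^2$-divergence is at most $1024\omega^2$. The likelihood ratio of $n$ requests therefore has second moment at most $e^{1024n\omega^2}\le2$ under $\mathbb P'$. Cauchy–Schwarz gives part 1.

Let $\nu'$ be the level in (8) for the perturbation. The optimal weights sum to one, which gives two cases.

- If $\theta\ne k$, then $(\mu_\theta+\omega-\nu')+(\mu_k-\nu')\le\kappa$.
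- If $\theta=k$, then $\mu_k+\omega-\nu'\le\kappa$.

In both cases $\nu'\ge(\omega-K\kappa\delta)/2\ge\kappa\delta+\omega/4$. By (8), this proves part 2, and part 3 for $\theta'\ne k$.

Finally, $\nu'\ge\omega-\kappa$ and $\mu_k\le\kappa$. So if $\theta\ne k$ and $\omega\ge4\kappa$, the anchor's gap is at least $\omega-2\kappa\ge\omega/2$. ∎

### A.4 Counting switches

**Lemma 7.** *There is $C_2=C_2(K,d)\ge1$ with the following property. Let $q\ge0$, $M\ge1$ and $\kappa\le\kappa_0$, and put*

$$\Gamma=C_2(q+1)^2,\qquad\bar M=\Gamma M,\qquad\delta=\sqrt{\bar M/(\kappa T)},\qquad\bar n=(2\bar M)^{2-2^{1-q}}.$$

*Suppose that*

$$\delta\le1/K,\qquad\bar n\le(512K\kappa\delta)^{-2},\qquad\bar n<\delta T/2.\tag{9}$$

*If a policy has regret at most $M$ throughout $\mathcal F_\kappa$, then on some instance it makes at least $S_{q+1}$ switches with positive probability. If $\delta=1/K$, the same holds with $(q+2)(K-1)$ in place of $S_{q+1}$.*

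*Proof.* The law of $\theta_1$ does not depend on $\mu$. Choose the anchor $k$ so that $\mathbb P(\theta_1=k)\ge1/K$, and work in the base instance.

**Step 1 (levels).** Let $m_0=0$ and $m_{j+1}=\lceil\bar M\sqrt{m_j\vee1}\rceil$. By induction this sequence is nondecreasing and $m_j\vee1\le(2\bar M)^{2-2^{1-j}}$. By (9), $\omega(m_j)\ge4K\kappa\delta$ for all $j\le q$. Put $f_\theta=Tw^\circ_\theta-\delta T/2$, and note that $f_\theta\ge\delta T/2>m_q$.

**Step 2 (unlikely events).** For $\theta\ne\theta'$, define

$$E_j(\theta,\theta')=\{\exists t:\ N_\theta(t)\le m_j,\ N_{\theta'}(t)\ge m_{j+1}\}\qquad(0\le j<q),$$

$$E_q(\theta,\theta')=\{\exists t:\ N_\theta(t)\le m_q,\ N_{\theta'}(t)\ge f_{\theta'}\}.$$

When $1\le j<q$ and $\delta<1/K$, we use these events only for $\theta'\ne k$. The event $E_j(\theta,\theta')$ depends on the sequence of $\theta$ only through its first $m_j$ elements. We bound its probability under the $(\theta,m_j)$-perturbation.

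For $j<q$, Lemma 6(3) applies, because $\omega(m_j)\ge4\kappa$ whenever $j=0$ or $\delta=1/K$. Lemma 5(a) then gives

$$\mathbb P'(E_j)\le\frac{4M}{m_{j+1}\,\omega(m_j)}\le\frac{512}\Gamma.$$

For $j=q$, Lemma 6(2) shows that $E_q$ forces $N_{\theta'}(T)$ to exceed its perturbed optimal count by at least $\delta T/2$. Lemma 5(b) gives $\mathbb P'(E_q)\le96d/\Gamma$.

By Lemma 6(1), each of these events has base probability at most $32\sqrt{d/\Gamma}$. In the base instance, Lemma 5(b) also gives $\mathbb P(N_\theta(T)\le f_\theta)\le96d/\Gamma$. The total probability of all these events is at most

$$32K^2(q+1)\sqrt{d/\Gamma}+96dK/\Gamma,$$

which is below $1/K$ if $C_2$ is large. Hence, with positive probability, $\theta_1=k$, none of the events $E_j$ in use occurs, and $N_\theta(T)>f_\theta$ for all $\theta$. Fix such a path.

**Step 3 (cover times).** For $0\le j\le q$, let $\tau_j$ be the first time at which every count exceeds $m_j$. These times exist because $f_\theta>m_q$. Let $\phi_j=\theta_{\tau_j}$.

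At time $\tau_j-1$ the count of $\phi_j$ equals $m_j$, and the other counts do not change in period $\tau_j$. The switches can now be counted in disjoint intervals.

- Visiting every configuration by time $\tau_0$ takes $K-1$ switches.
- Let $j<q$. Each $\theta'\ne\phi_j$ for which $E_j(\phi_j,\theta')$ is in use has count below $m_{j+1}$ at time $\tau_j$. It must therefore be entered during $(\tau_j,\tau_{j+1}]$. This takes $K-1$ switches if $j=0$, $\phi_j=k$ or $\delta=1/K$. Otherwise it takes at least $K-2$.
- Each $\theta'\ne\phi_q$ has count below $f_{\theta'}$ at time $\tau_q$, so it must be entered later. This takes $K-1$ switches.

If $\delta=1/K$, the total is at least $(q+2)(K-1)$. In general it is at least $2(K-1)$ for $q=0$, and at least $3(K-1)+(q-1)(K-2)$ for $q\ge1$. These numbers equal $S_{q+1}$ unless $K=2$ and $q\ge2$.

In that case we need a fourth switch. Since $\theta_1=k$, we have $\phi_0\ne k$. If $\phi_1=k$, then $(\tau_1,\tau_2]$ contains a switch. If $\phi_1\ne k$, the policy enters $k$ and leaves it again during $(\tau_0,\tau_1]$. Either way, there is one switch beyond the three already counted. ∎

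### A.5 Proof of Theorem 1

**Part 1.** Let $\kappa=\kappa_0$, and let $M$ be the larger of $1$ and the policy's worst regret on $\mathcal F_{\kappa_0}$. Take $\delta=c'T^{-1/3}$ and $n=\lfloor3\delta T/2\rfloor$, with $c'$ small enough that $\omega(n)\ge4K\kappa\delta$.

Fix $\theta\ne k$. Its optimal weight is $\delta$ in the base instance. By Lemma 6(2), its optimal weight is at least $2\delta$ in the $(\theta,n)$-perturbation.

Let $E=\{N_\theta(T)\le n\}$ and $\alpha=96dM/(\kappa\delta^2T)$. Lemma 5(b) gives $\mathbb P(E)\ge1-\alpha$ and $\mathbb P'(E)\le\alpha$. The event $E$ depends on the sequence of $\theta$ only through its first $n$ elements, so Lemma 6(1) forces $\alpha>1/4$. Thus $M\ge cT^{1/3}$. For large $T$ this exceeds $1$, so $M$ is the worst regret.

**Part 2.** Let $\kappa=\kappa_0$ and $2\bar M=(c_1T)^{\rho_q}$, where $c_1=c_1(K,d)$ is small and $c_1T\ge1$. Put $M=\bar M/\Gamma$. If $M<1$, the claim follows from part 1, so assume $M\ge1$. We have $\bar n=c_1T/(2\bar M)$, and we check the three conditions in (9).

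- The first follows from $\bar M\le c_1T/2$.
- The second is equivalent to $c_1\le2/(512^2K^2\kappa)$.
- The third is equivalent to $c_1^2\kappa T<\bar M^3$, which holds because $\bar M^3\ge c_1T/8$.

By Lemma 7, a policy with fewer than $S_{q+1}$ switches has regret above $M\ge cT^{\rho_q}/(q+1)^2$ on some instance. ∎

### A.6 Proof of Theorem 2

Apply Lemma 7 with $q=m$, $2\bar M=(c_1T)^{1/(2-2^{-m})}$ and $\kappa=K^2\bar M/T$. Then $\delta=1/K$, and $M\ge1$ for large $T$. For small $c_1$,

$$\kappa\le\frac{K^2c_1}2\le\kappa_0,\qquad\bar n=\Big(\frac{c_1T}{2\bar M}\Big)^2\le(512\kappa)^{-2},\qquad\bar n\le c_1T<\frac T{2K}.$$

So (9) holds, and regret at most $M$ throughout $\mathcal F_\kappa$ requires $(m+2)(K-1)$ switches. ∎

## B Regret Proof for Theorem 3

Every count during the learning rounds is at most $n_q$. Hence $t_0\le Kn_q\le T/2$ for $T\ge T_0$, and the algorithm is well defined.

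### B.1 Good event and stability

We use the uniform concentration bounds of Shen et al. (2026, Appendix D). For a suitable $C_0$, with probability at least $1-T^{-2}$, the following hold for all $\theta$, all sample sizes $n\le T$ and all $p\in Q$:

$$|\hat g_\theta(p)-g_\theta(p)|\le C_0\sqrt{\tfrac{\log T}n},\qquad|\xi+h_\theta(p)|\le C_0\sqrt{\tfrac{\log T}n}\quad\text{for every }\xi\in\partial\hat g_\theta(p).\tag{10}$$

The second bound follows from their bounds for strict and weak thresholds, since $-\xi$ lies coordinatewise between the two empirical consumptions. In particular, it applies to $\xi=-\hat h_\theta(p)$.

Let $\mathcal E$ be the event that (10) holds for all sample sizes reached by time $t_0$. It is determined by the history up to $t_0$, and $\mathbb P(\mathcal E^c)\le T^{-2}$.

**Lemma 8 (Stability).** *There is $C_1$ such that, on $\mathcal E$, if $\operatorname{supp}w^*\subseteq\Theta_j$, then $|\hat w_j-w^*|$, $|\hat p_j-p^*|$ and $\max_{\theta\in\Theta_j}|\hat\Delta_\theta-\Delta_\theta|$ are each at most $C_1\varepsilon_j$.*

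*Proof.* Drop the index $j$, and let $D_p=|\hat p-p^*|$ and $D_w=\|\hat w-w^*\|_1$. Every surviving configuration has at least $n_j$ samples.

By optimality of $\hat p$ and (10), there is a vector $e$ with

$$|e-(b-H(\hat w,\hat p))|\le\varepsilon,\qquad\langle e,p-\hat p\rangle\ge0\quad\text{for all }p\in Q.$$

Convexity then gives $L(\hat w,\hat p)\le L(\hat w,p^*)+\varepsilon D_p$. By optimality of $\hat w$ and (10), $L(w^*,\hat p)\le L(\hat w,\hat p)+\varepsilon D_w$. Strong convexity and the saddle property give

$$L(w^*,\hat p)\ge L(w^*,p^*)+\tfrac\lambda2D_p^2\ge L(\hat w,p^*)+\tfrac\lambda2D_p^2.$$

Combining these inequalities,

$$\tfrac\lambda2D_p^2\le\varepsilon(D_p+D_w).\tag{11}$$

The right side is at most $C\varepsilon$. Since $\varepsilon\le C_0T^{-1/6}\sqrt{\log T}$, we have $D_p<\gamma$ for $T\ge T_0$. For $i\in J$, the coordinate $\hat p_i$ is then interior to $[0,P-\gamma]$, so $e_i=0$. Also $H(w^*,p^*)_J=b_J$ by (1). Hence (3) yields

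$$\gamma|\hat w-w^*|\le|H(\hat w,p^*)_J-b_J|\le\varepsilon+\Lambda D_p.$$

Substituting into (11) gives $D_p^2\le C\varepsilon(\varepsilon+D_p)$. Thus $D_p\le C\varepsilon$, and then $D_w\le C\varepsilon$.

The bound on the gaps follows because each $g_\theta$ is $\sqrt d$-Lipschitz and $\Theta_j$ contains a configuration of gap zero. ∎

By induction, on $\mathcal E$ no configuration in $\operatorname{supp}w^*$ is eliminated, and every $\theta\in\Theta_{j+1}$ has $\Delta_\theta\le2C_1\varepsilon_j$. For $T\ge T_0$ the anchor has $w^*_k\ge1/K-C_1\varepsilon_1>0$, so $\Delta_k=0$.

### B.2 Regret decomposition

**Lemma 9.** *Algorithm 1 satisfies*

$$\mathrm{Reg}\le1+C\,\mathbb E\Big[\sum_t\big(\Delta_{\theta_t}+|p_t-p^*|^2\big)+\sum_i(A_{T,i}-B_i)_++\sum_{i\in J}(B_i-A_{T,i})_+\Big].$$

*Proof.* Given the past and $\theta_t=\theta$, the mean of $(r_t-\langle p^*,a_t\rangle)y_t$ is

$$g_\theta(p_t)+\langle h_\theta(p_t),p_t-p^*\rangle\ge g_\theta(p^*)-\tfrac\Lambda2|p_t-p^*|^2,$$

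by smoothness. Summing over $t$ and using (1),

$$TV-\mathbb E\sum_tr_ty_t\le\mathbb E\Big[\langle p^*,B-A_T\rangle+\sum_t\big(\Delta_{\theta_t}+\tfrac\Lambda2|p_t-p^*|^2\big)\Big].$$

It remains to bound the reward lost to the budget check. Let $\tau$ be the first time with $A_\tau\not\le B$, with $\tau=\infty$ if there is none. Let $\iota$ be a coordinate violated at time $\tau$. We have $x_t=y_t$ before $\tau$, so the loss is at most $1+(T-\tau)_+$.

For $p\in Q$, strong convexity gives $h_{\theta,i}(p)\ge h_{\theta,i}(p)-h_{\theta,i}(p+\gamma e_i)\ge\lambda\gamma$. Therefore

$$\mathbb E\sum_i(A_{T,i}-B_i)_+\ge\mathbb E\sum_{t\le T}\mathbf 1\{\tau<t\}\,a_{t,\iota}y_t\ge\lambda\gamma\,\mathbb E(T-\tau)_+.\qquad∎$$

### B.3 Combining the pieces

**Step 1 (switches).** Round 1 and the commitment phase each use at most $K-1$ switches. So does round 2. This settles $q\le2$.

Rounds $3,\dots,q$ never enter the anchor. Each of them uses at most $K-2$ switches, apart from one extra switch in total if round 2 ends at the anchor. In that case round 2 used at most one switch, because the anchor is first or second in its order.

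Rounds $2,\dots,q$ therefore use at most $\max\{K-1,2\}+(q-2)(K-2)$ switches. The total is at most $S_q$ on every sample path.

**Step 2 (learning rounds).** The quantity inside the expectation in Lemma 9 is always $O(T)$, so $\mathcal E^c$ contributes $O(1/T)$. On $\mathcal E$, the terms $\Delta_{\theta_t}+|p_t-p^*|^2$ with $t\le t_0$ are bounded as follows.

- Round 1 contributes $O(M)$.
- The anchor's block in round 2 contributes $O(n_q\varepsilon_1^2)=O(T\log T/M^2)=O(M\log T)$.
- The other blocks of round $j\ge2$ contribute $O(n_j\varepsilon_{j-1})=O(M\sqrt{\log T})$.

Since $q=O(\log\log T)$, the sum is $O(M\log T)$.

**Step 3 (gaps and targets after commitment).** From now on, condition on a history up to $t_0$ that lies in $\mathcal E$, and write $\varepsilon=\varepsilon_q$. The definitions and $M^3\ge T$ give

$$T\varepsilon^2=O(M\log T),\qquad\eta=O(\varepsilon^2),\qquad\varepsilon/\eta=O(M\sqrt{\log T}),\qquad t_0/T=O(\varepsilon).\tag{12}$$

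Suppose $\ell_\theta>0$ and $\Delta_\theta>0$. Then $\hat\Delta_\theta=0$ and $w_\theta^*=0$. Lemma 8 gives $\Delta_\theta\le C_1\varepsilon$ and $\ell_\theta\le C_1\varepsilon T+1$. Hence $\sum_\theta\ell_\theta\Delta_\theta=O(T\varepsilon^2)$.

By (10), (12) and Lemma 8, the following approximations each have error $O(\varepsilon)$:

$$\hat h_\theta(\hat p)\approx h_\theta(p^*)\ \ (\theta\in\Theta_q),\qquad\frac{B-A_{t_0}}{T'}\approx b,\qquad\sum_\theta\frac{\ell_\theta}{T'}\hat h_\theta(\hat p)\approx H(w^*,p^*).$$

Therefore $|\beta_\theta-h_\theta(p^*)-\sigma|=O(\varepsilon)$ for all $\theta\in\Theta_q$.

**Step 4 (prices after commitment).** By (1), $\langle\sigma,p-p^*\rangle\ge0$ for $p\in Q$. Strong convexity and Step 3 give

$$\langle h_\theta(p)-\beta_\theta,p-p^*\rangle\le-\lambda|p-p^*|^2+C\varepsilon|p-p^*|\le-\tfrac\lambda2|p-p^*|^2+C\varepsilon^2.$$

Projection onto $Q$ does not increase the distance to $p^*$. So $W_t=\mathbb E|p_t-p^*|^2$ satisfies

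$$W_{t+1}\le(1-\lambda\eta)W_t+C\eta(\varepsilon^2+\eta),\qquad W_{t_0+1}\le C_1^2\varepsilon^2.$$

Since $\lambda\eta\le1$ for $T\ge T_0$, it follows that $W_t=O(\varepsilon^2)$ for all $t_0<t\le T+1$. The price terms in Lemma 9 thus sum to $O(T\varepsilon^2)$.

**Step 5 (budget imbalance).** Write the update as $p_{t+1}=p_t+\eta(a_ty_t-\beta_{\theta_t}-\psi_t)$, where $\psi_t$ is the projection correction and $|\psi_t|=O(1)$. By construction $\sum_\theta\ell_\theta\beta_\theta=B-A_{t_0}$. Telescoping gives

$$A_T-B=\frac{p_{T+1}-\hat p}\eta+\sum_{t>t_0}\psi_t.$$

If $\psi_{t,i}>0$, then $p_{t+1,i}=P-\gamma$. If $\psi_{t,i}<0$ and $i\in J$, then $p_{t+1,i}=0$. In both cases $|p_{t+1}-p^*|\ge\gamma$, which has probability $O(\varepsilon^2)$ by Step 4 and Markov's inequality. The two budget terms in Lemma 9 therefore have expectation $O(\varepsilon/\eta+T\varepsilon^2)$.

By (12), the contributions of Steps 2–5 are all $O(M\log T)$. Lemma 9 gives $\mathrm{Reg}\le CT^{\rho_q}\log T$. ∎
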